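# Limits on the Speed of Dynamic Block Sparse Recovery with Memoryless Active Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The D-BSS system speeds up the Locally Competitive Algorithm by changing its active function. This paper determines how much can be gained in this way. Consider the time needed to recover every $k$-block sparse signal of norm at most $R$ to Euclidean accuracy $\eta$. Under a block restricted isometry condition, we prove that this time is at least linear in $R/\eta$ for every locally Lipschitz, blockwise active function. We then study Gaussian $M\times N$ matrices in a sparse, strongly undersampled regime, with $R/\eta\to\infty$ taken first. There, block soft thresholding is asymptotically optimal among proximal maps of convex penalties minimized at zero, and within a factor 4 of optimal among sign-preserving functions. However, a small *negative* slope below the threshold makes the system faster by a factor of order $\sqrt{N/M}$. When the rows of the matrix are orthogonalized, the best possible gain is $(1+o(1))\sqrt{N/M}$.

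*Keywords:* Block Structured Sparsity, Dynamic System, Active Function, Lower Bound

## 1. Introduction

Sparse recovery seeks a signal $a_0\in\mathbb R^N$ from the measurements

$$y=\Phi a_0+\varepsilon, \tag{1}$$

where $\Phi\in\mathbb R^{M\times N}$, $M<N$, and $\varepsilon$ is noise. The *Locally Competitive Algorithm* (LCA) [2] solves this problem in continuous time by the network

$$\dot x=-x-(\Phi^T\Phi-I)a+\Phi^Ty,\qquad a=h(x), \tag{2}$$

written here with unit time constant. The design choice in (2) is the active function $h$, and many choices have been proposed [2, 4]. Ren, Wei, Yu, Zhang and Sun [1] take block soft thresholding and call the resulting system D-BSS. Following [3], they state an exponential rate $1-\delta_k$ in terms of a block restricted isometry constant, and conclude that their active function converges faster than that of the LCA.

An exponential rate does not determine the recovery time. For soft thresholding, Balavoine, Rozell and Romberg [5] control the whole transient when the threshold is large relative to the signal. For a related firing-rate network, Centorrino et al. [6] bound the error by a function that decreases first linearly and then exponentially. The slow initial phase at small thresholds is also familiar in discrete time, where it is avoided by varying the threshold [7]. These results are upper bounds for particular systems. We know of no earlier lower bound covering all active functions, nor of a result identifying the best one.

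This paper makes three contributions. Firstly, accuracy forces every locally Lipschitz blockwise active function to stay close to the identity. No monotonicity, energy function or bound on the Lipschitz constant is needed. This gives a lower bound on the recovery time that is linear in $R/\eta$. Secondly, we analyze a non-monotone active function that reaches a given accuracy with a much larger threshold. Thirdly, we match the bounds for row-orthogonalized Gaussian matrices in the regime (18) below. As $R/\eta\to\infty$, the recovery times are, to leading order,

$$\chi\sqrt{\frac kM}\,\frac R\eta\quad\text{for D-BSS},\qquad\chi\sqrt{\frac kN}\,\frac R\eta\quad\text{at the optimum over active functions}.$$

Here $\chi$ is an explicit quantile, asymptotic to $\sqrt m$ for long blocks of length $m$. For plain Gaussian matrices, the first formula is unchanged and the second holds within a factor 8.

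The idea of subtracting a multiple of the identity from a thresholding map is not new. It occurs in Douglas–Rachford splitting [8] and in orthogonal approximate message passing [9]. Non-monotone neurons have also been used in associative memories [10]. What is shown here is that this device works inside the unchanged network (2), and that in the above regime nothing else does asymptotically better.

Section 2 sets up the problem. Section 3 proves the deterministic bounds, Section 4 evaluates them for Gaussian measurements, and Section 5 concludes.

## 2. Dynamic Recovery with a General Active Function

### *2.1. Block Sparse Signals*

A vector $u\in\mathbb R^N$ consists of $l$ blocks $u[1],\dots,u[l]$ of length $m\ge1$. It is $k$-block sparse if at most $k$ blocks are nonzero. We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_{2,1}=\sum_s\|u[s]\|$, and $u_S$ for the restriction of $u$ to a set $S$ of blocks.

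Throughout Sections 2 and 3, $\Phi$ has rank $M\le N/3$ and satisfies the block restricted isometry property (RIP) [11] of order $2k\le l$, with constant $\delta<1/16$:

$$\big|\|\Phi u\|^2-\|u\|^2\big|\le\delta\|u\|^2\quad\text{for all $2k$-block sparse }u.$$

Put $G=\Phi^T\Phi$, and let $P$ be the orthogonal projector onto the row space of $\Phi$. Let $L$ and $L_0$ be the largest and smallest eigenvalues of $\Phi\Phi^T$. Taking traces gives $L\ge(1-\delta)N/M>2$.

We use a standard decomposition [12]. Sort the blocks of $u$ by decreasing norm and cut them into groups $S_0,S_1,\dots$ of $k$ blocks. Since $\|u_{S_{j+1}}\|\le\|u_{S_j}\|_{2,1}/\sqrt k$,

$$\sum_j\|u_{S_j}\|\le n(u):=\|u\|+\|u\|_{2,1}/\sqrt k .$$

Expanding over these groups gives, for all $u$ and $q$,

$$\big|\|\Phi u\|^2-\|u\|^2\big|\le\delta\,n(u)^2,\qquad|u^Tq|\le n(u)\max_{|S|\le k}\|q_S\|. \tag{3}$$

The bounds below involve two null space constants:

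$$\omega=\max_{0\ne v\in\ker\Phi}\frac{\sqrt k\,\|v\|}{\|v\|_{2,1}},\qquad\omega_0=\max_{0\ne v\in\ker\Phi,\ |S|\le k}\frac{\sqrt k\,\|v_S\|}{\|v\|_{2,1}}. \tag{4}$$

By (3), $0<\omega_0\le\omega\le\sqrt\delta/(1-\sqrt\delta)<1/3$.

### *2.2. Active Functions and Recovery Time*

An *active function* is a map $h(x)=(h_1(x[1]),\dots,h_l(x[l]))$ in which each $h_s:\mathbb R^m\to\mathbb R^m$ is locally Lipschitz. It may depend on $\Phi$, $k$ and the required accuracy. We consider four classes, each contained in the previous one.

- $\mathcal H_{\rm all}$ contains all active functions.
- $\mathcal H_{\rm sign}$ contains the *sign-preserving* ones, with $z^Th_s(z)\ge0$ for all $z$ and $s$. Examples are firm thresholding, SCAD, and arbitrarily steep continuous versions of hard thresholding.
- $\mathcal H_{\rm cvx}$ contains those for which $h_s(0)=0$ and $h_s$ is firmly nonexpansive, meaning $\|h_s(z)-h_s(z')\|^2\le(z-z')^T(h_s(z)-h_s(z'))$. This includes the proximal map of every convex blockwise penalty minimized at zero.
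- $\mathcal H_{\rm soft}$ contains the D-BSS functions $h_s(z)=(1-\lambda/\|z\|)_+\,z$, with $\lambda>0$.

Fix an accuracy $\eta>0$. The *recovery time* $T_h(R)$ is the least $T\in[0,\infty]$ with the following property. For every $k$-block sparse $a_0$ with $\|a_0\|\le R$, the solution of (2) with $y=\Phi a_0$ and $x(0)=0$ satisfies

$$\|a(t)-a_0\|\le\eta\quad\text{for all }t\ge T.$$

If one of these solutions blows up, we set $T_h(R)=\infty$. The performance of a class is measured by

$$\Theta(\mathcal H)=\inf_{h\in\mathcal H}\ \limsup_{R\to\infty}\ \frac{T_h(R)}{R/\eta}. \tag{5}$$

By rescaling, $\Theta$ does not depend on $\eta$.

Our upper bounds use the following function on every block:

$$h_{\lambda,\beta}(z)=\begin{cases}-\beta z,&\|z\|<\lambda,\\[2pt]\left(1-\dfrac{(1+\beta)\lambda}{\|z\|}\right)z,&\|z\|\ge\lambda,\end{cases}\qquad0\le\beta<\frac1{L-1}. \tag{6}$$

The case $\beta=0$ is D-BSS. For $\beta>0$, the output is in general not exactly sparse.

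Theorem 1 (Section 3.2) bounds $T_h$ from below for functions that work at all amplitudes. Theorem 2 (Section 3.3) covers functions tuned to a single value of $R$. Theorem 3 (Section 3.4) bounds the recovery time of (6), and Theorem 4 (Section 4.2) matches the bounds.

## 3. Theoretical Analysis: Lower and Upper Bounds

### *3.1. Accuracy Restricts the Active Function*

We begin with an estimate used in both directions. For $\beta$ as in (6), put

$$B=(1+\beta)I-\beta G,\qquad Z=(B+G)^{-1}.$$

Then $B\succ0$, and $0\prec Z\preceq I/(1+\beta)$ because $\beta<1$. The matrices $B,G,Z$ commute and $ZB+ZG=I$. Hence, for all $u$ and $p$,

$$(u+p)^TZ(Bp+Gu)=u^Tp+p^TZBp+u^TZGu. \tag{7}$$

Weighted norms are used for a similar purpose in the contraction analysis of [6].

**Lemma 1.** *Let $J:\mathbb R^N\to\mathbb R^N$ be firmly nonexpansive, let $f$ be a constant vector, and let*

$$\dot x=-B(x-J(x))-GJ(x)+f.$$

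*Suppose $\|\dot x(0)\|\le K$ and $\|x(t)-x(0)\|\le K$ for all $t\ge0$. Then $\|\dot x(t)\|\le CKt^{-1/4}$ for $t\ge1$, where $C$ depends only on $\Phi$ and $\beta$.*

*Proof.* Put $w=J(x)$ and $p=x-w$. These functions and $\dot x$ are locally Lipschitz in time. Almost everywhere, $\ddot x=-B\dot p-G\dot w$, and $\dot w^T\dot p\ge0$ by firm nonexpansiveness. By (7),

$$\tfrac12\tfrac d{dt}\,\dot x^TZ\dot x\le-\dot p^TZB\dot p-\dot w^TZG\dot w\le-C^{-1}\|\ddot x\|^2 .$$

Thus $\dot x^TZ\dot x$ is nonincreasing and $\int_0^\infty\|\ddot x\|^2\le CK^2$. Integration by parts and the Cauchy–Schwarz inequality give

$$C^{-1}t\|\dot x(t)\|^2\le\int_0^t\|\dot x\|^2=(x(t)-x(0))^T\dot x(t)-\int_0^t(x-x(0))^T\ddot x\le CK^2(1+\sqrt t).\qquad\square$$

The key step is that an accurate network cannot have a large difference $x-h(x)$. Define

$$c_{\rm all}=2+\sqrt{(1+\delta)L},\qquad c_{\rm sign}=4,\qquad c_{\rm cvx}=1+\delta. \tag{8}$$

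Below, $*$ stands for any of these three labels.

**Lemma 2.** *Let $h\in\mathcal H_*$ and $T_h(R)<\infty$. If $|S|\le k$ and $\|z_S\|\le R-c_{\rm all}\eta$, then*

$$\|(z-h(z))_S\|\le c_*\eta .$$

*Proof.* Let $a_0$ range over the closed ball $\mathcal B$ of radius $R$ in the vectors supported on $S$. The solution $x(t;a_0)$ is jointly continuous, so it is bounded on $[0,T_h(R)]\times\mathcal B$. In this proof, $o(1)$ refers to $t\to\infty$ and is uniform on $\mathcal B$.

Put $e=a-a_0$, $q=x-a$ and $\bar e(t)=\int_0^t\exp(t'-t)\,e(t')\,dt'$. Then $\|\bar e\|\le\eta+o(1)$. System (2) reads $\dot x=-(x-a_0)+(I-G)e$, so

$$x(t)-a_0=(I-G)\bar e(t)-\exp(-t)\,a_0. \tag{9}$$

It follows that

$$\|(x-a_0)_S\|\le\eta+\sqrt{1+\delta}\,\|\Phi\bar e\|+o(1)\le(c_{\rm all}-1)\eta+o(1). \tag{10}$$

For each large $t$, the continuous map $a_0\mapsto z_S-(x(t;a_0)-a_0)_S$ therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $x(t;a_0)_S=z_S$. Since $h$ acts blockwise, $q(t)_S=(z-h(z))_S$ for this signal. It thus suffices to prove

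$$\|q_S\|\le c_*\eta+o(1).$$

Case 1: $h\in\mathcal H_{\rm all}$. This follows from (10) and $q=(x-a_0)-e$.

Case 2: $h\in\mathcal H_{\rm sign}$. Outside $S$ we have $e=h(x)$, and $x=\bar e-G\bar e$ by (9). Hence

$$e_{S^c}^T(G\bar e)_{S^c}\le e_{S^c}^T\bar e_{S^c}\le\eta^2+o(1).$$

Put $\varrho=\|\Phi\bar e\|$. Using $\dot{\bar e}=e-\bar e$ and $\sqrt{1+\delta}\le2/\sqrt3$, we obtain

$$\tfrac12\tfrac d{dt}\varrho^2=-\varrho^2+e^TG\bar e\le-\varrho^2+\tfrac2{\sqrt3}\eta\varrho+\eta^2+o(1).$$

The positive root of this quadratic is $\sqrt3\eta$, so $\varrho\le\sqrt3\eta+o(1)$. The first inequality of (10) now gives $\|(x-a_0)_S\|\le3\eta+o(1)$. Therefore $\|q_S\|\le4\eta+o(1)$.

Case 3: $h\in\mathcal H_{\rm cvx}$. By (9), $x$ is bounded uniformly in $t$ and $a_0$. Lemma 1 with $\beta=0$ and $J=h$ gives $\dot x=o(1)$, that is, $q=-Ge+o(1)$. For $s\notin S$, firm nonexpansiveness and $h_s(0)=0$ give $e[s]^Tq[s]\ge0$. Hence

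$$\frac{\|q_S\|^2}{1+\delta}\le\|\Phi e\|^2+o(1)=-e^Tq+o(1)\le\eta\|q_S\|+o(1).\qquad\square$$

### *3.2. A Lower Bound for Every Active Function*

The measurements exert no force along $\ker\Phi$. Motion in these directions comes only from $x-h(x)$, which Lemma 2 controls.

**Theorem 1.** *Let $h\in\mathcal H_*$, and suppose that $T_h(R)$ is finite for every $R$. Then, for every $R$,*

$$T_h(R)\ge\frac{\omega_0}{c_*(1+\omega)}\,\frac R\eta-2. \tag{11}$$

*In particular, $\Theta(\mathcal H_*)\ge\omega_0/(c_*(1+\omega))$.*

*Proof.* Lemma 2 applies with arbitrarily large radius. So $q=x-h(x)$ satisfies $\|q_S\|\le c_*\eta$ at every state and for every $|S|\le k$.

Let $v$ and $S$ attain $\omega_0$ in (4), and choose $a_0=Rv_S/\|v_S\|$. Since $\Phi v=0$, system (2) gives $\frac d{dt}v^Tx=-v^Tq$. By (3) and $x(0)=0$,

$$v^Ta(t)=v^Tx(t)-v^Tq(t)\le(t+1)\,c_*\eta\,n(v).$$

At $t=T_h(R)$ we also have

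$$v^Ta(t)\ge R\|v_S\|-\eta\|v\|\ge R\|v_S\|-c_*\eta\,n(v).$$

Combining these with $n(v)\le(1+\omega)\|v\|_{2,1}/\sqrt k$ proves (11). Finally, $T_h$ is nondecreasing, so a function with $T_h(R)=\infty$ for some $R$ contributes $+\infty$ to (5). □

**Remark 1.** Suppose a guarantee $\|a(t)-a_0\|\le\eta/2+K(R)\exp(-rt)$ holds for all $k$-block sparse signals of norm at most $R$, for every $R$ and a fixed rate $r>0$. By (11), $K(R)$ must grow exponentially in $R/\eta$. So no choice of active function turns the rate in [1, Theorem 4] into a recovery time of order $\log(R/\eta)$.

### *3.3. Active Functions Tuned to the Amplitude*

A designer who knows $R$ may use a function that fails on larger signals. The time remains linear in $R/\eta$.

**Theorem 2.** *Suppose $\mu:=\sqrt{(1+\delta)/L_0}<1$. There is a constant $C=C(\Phi,k)$ such that, for all $R,\eta>0$ and all $h\in\mathcal H_*$,*

$$T_h(R)\ge\frac{1-\mu^2}{c_*\big(3+\mu\sqrt{l/k}\big)}\,\frac R\eta-C. \tag{12}$$

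*Proof.* We may assume that $T_h(R)<\infty$ and, by enlarging $C$, that $R_1:=R-2c_{\rm all}\eta>0$. Let $a_0$ have norm $R$ and be supported on the first block. Put

$$F(x)=\max\Big\{\max_s\|x[s]\|,\ \mu\|x\|\Big\},$$

and let $t_1$ be the first time at which $F(x)=R_1$. Up to that time, Lemma 2 gives $\|a[1]\|\le R_1+c_{\rm all}\eta<R-\eta$. Hence $t_1\le T_h(R)$.

For $t\le t_1$, divide the blocks of $x(t)$ greedily into consecutive groups, each with at most $k$ blocks and norm at most $R_1$. At most $l/k$ groups have $k$ blocks. Every other group except the last has norm exceeding $R_1$ when joined to the next block, and each block occurs in at most two such unions. So the number of groups is at most

$$l/k+2\|x\|^2/R_1^2+1\le l/k+3/\mu^2.$$

Applying Lemma 2 to each group shows that $q=x-h(x)$ satisfies

$$\|q[s]\|\le c_*\eta,\qquad\mu\|q\|\le c_*\eta\big(2+\mu\sqrt{l/k}\big). \tag{13}$$

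Write (2) as $\dot x=-G(x-a_0)-(I-G)q$. On the row space, $G\succeq L_0I$. Variation of constants therefore gives, for $t\le t_1$,

$$x(t)=(I-\exp(-tG))a_0-\int_0^t(I-P)q+O(\eta),$$

with a constant depending only on $\Phi$ and $k$.

If $u$ is supported on one block, then $\|Pu\|^2\le\|\Phi u\|^2/L_0\le\mu^2\|u\|^2$. Taking adjoints, $\|(Pz)[s]\|\le\mu\|z\|$ for all $z$. The first term of $x(t)$ lies in the row space and has norm at most $\mu R$, so its $F$-norm is at most $\mu^2R$. By (13), $F((I-P)q)\le c_*\eta(3+\mu\sqrt{l/k})$. Consequently

$$R_1\le\mu^2R+t_1c_*\eta\big(3+\mu\sqrt{l/k}\big)+O(\eta),$$

which proves (12). □

### *3.4. A Faster Active Function*

The constants in (8) leave room for a gain of about $\sqrt L$, but only outside $\mathcal H_{\rm sign}$. We now analyze (6), allowing noise and arbitrary initial states. Put

$$b=1+\beta-\beta L,\qquad b_0=1+\beta-\beta L_0,\qquad\gamma(\beta)=\frac{b_0+\beta\sqrt{Lb_0/b}}{1+\beta}.$$

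Note that $0<b\le b_0$ and $\gamma(0)=1$.

**Theorem 3.** *Let $0<\zeta\le1$ and $\kappa=(1+3\zeta)^2/(1-16\delta)$. Use the function (6) with*

$$\lambda=\frac{\eta}{\kappa\gamma(\beta)(1+\beta)\sqrt k}.$$

*Let $a_0$ be $k$-block sparse, $\|x(0)-a_0\|\le R$ and $\|\varepsilon\|\le\zeta\lambda\sqrt{kbb_0}$. Then $\|a(t)-a_0\|\le\eta$ for all*

$$t\ge\frac{\kappa\gamma(\beta)\,\omega}{1-2\omega}\,\frac R\eta+C\log\Big(2+\frac R\eta\Big), \tag{14}$$

*where $C$ depends only on $\Phi,k,\beta,\zeta$.*

*Proof.* All constants $C,C_1$ below depend only on $\Phi,k,\beta,\zeta$. Let $w$ be the block soft threshold of $x$ at level $\lambda$, and put

$$p=x-w,\qquad u=w-a_0,\qquad d=x-a_0=u+p.$$

Then $a-a_0=u-\beta p$, and (2) becomes

$$\dot x=-Bp-Gu+\Phi^T\varepsilon. \tag{15}$$

Let $S$ be the block support of $a_0$. Every block satisfies $\|p[s]\|\le\lambda$ and $w[s]^Tp[s]=\lambda\|w[s]\|$. Thus

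$$u^Tp\ge\lambda\big(\|u_{S^c}\|_{2,1}-\|u_S\|_{2,1}\big)\ge\lambda\big(\|u\|_{2,1}-2\sqrt k\,\|u\|\big). \tag{16}$$

*Step 1: the state approaches the signal.* Put $\theta=\sqrt k(1-2\omega)/\omega$. By (4), every $v\in\ker\Phi$ satisfies $\|v\|_{2,1}-2\sqrt k\|v\|\ge\theta\|v\|$. Apply this to $v=u-Pu$, and use (16) and $\|p\|\le\lambda\sqrt l$. This gives

$$u^Tp\ge\lambda\theta\|d\|-C\lambda\|Pu\|-C\lambda^2 .$$

We also have $u^TZGu\ge C^{-1}\|Pu\|^2$. Since $Z\Phi^T\varepsilon$ lies in the row space, $d^TZ\Phi^T\varepsilon\le C\lambda(\|Pu\|+\lambda)$. Insert these estimates into (7) and (15), and maximize over $\|Pu\|$. The result is

$$d^TZ\dot d\le-\lambda\theta(\|d\|-C_1\lambda).$$

Let $E=((1+\beta)d^TZd)^{1/2}$, so that $C^{-1}\|d\|\le E\le\|d\|$. Then

$$\tfrac12\tfrac d{dt}E^2\le-(1+\beta)\lambda\theta\,(E-C_1\lambda).$$

Hence the region $E\le2C_1\lambda$ is forward invariant. Outside it, the positive quantity $E+C_1\lambda\log(E/(C_1\lambda)-1)$ decreases at rate at least $(1+\beta)\lambda\theta$. The region is therefore reached by time

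$$\frac R{(1+\beta)\lambda\theta}+C\log\Big(2+\frac R\eta\Big),$$

whose first term equals the first term of (14).

Inside the region, $\|d\|$ and $\|\dot x\|$ are at most $C\lambda$. By Lemma 1, after a further time $C$ the vector $r=-B^{-1}\dot x$ satisfies $\|r\|\le\frac12\zeta\lambda\sqrt k$ at all later times.

*Step 2: small velocity implies accuracy.* Let $D=((1+\beta)I-\beta\Phi\Phi^T)^{-1}$. Then $I/b_0\preceq D\preceq I/b$ and $B^{-1}\Phi^T=\Phi^TD$. By (15),

$$r=p+\Phi^TD(\Phi u-\varepsilon). \tag{17}$$

Define

$$\xi_1=\|D^{1/2}\Phi u\|,\quad\xi_2=\|D^{1/2}(\Phi u-\varepsilon)\|,\quad\nu=\|D^{1/2}\varepsilon\|,\quad U=\max\{\|u\|,\,b_0\lambda\sqrt k\}.$$

The noise assumption gives $\nu^2\le\zeta^2\lambda\sqrt k\,U$. Multiplying (17) by $u^T$ gives $u^Tr=u^Tp+\frac12(\xi_1^2+\xi_2^2-\nu^2)$. With (16), this yields

$$\tfrac12(\xi_1^2+\xi_2^2)+\lambda\|u_{S^c}\|_{2,1}\le(1+\zeta)\lambda\sqrt k\,U .$$

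It follows that $n(u)\le4U$. Since $|\xi_1-\xi_2|\le\nu$, it also follows that

$$\xi_1^2,\ \xi_2^2\le(1+2\zeta)^2\lambda\sqrt k\,U .$$

Put $\kappa_1=(1+2\zeta)^2/(1-16\delta)$. If $U=\|u\|$, then (3) gives $\xi_1^2\ge(1-16\delta)U^2/b_0$, and so $U\le\kappa_1b_0\lambda\sqrt k$. If $U\ne\|u\|$, the same bound holds by definition. Hence $\xi_2\le\kappa_1\lambda\sqrt{kb_0}$. By (17) and $Lb_0/b>1$,

$$\|p\|\le\sqrt{L/b}\;\xi_2+\|r\|\le(\kappa_1+\zeta)\,\lambda\sqrt{kLb_0/b}.$$

Since $\kappa_1+\zeta\le\kappa$, we conclude that

$$\|a-a_0\|\le\|u\|+\beta\|p\|\le\kappa\lambda\sqrt k\,\big(b_0+\beta\sqrt{Lb_0/b}\big)=\eta.\qquad\square$$

**Remark 2.** The mechanism is clearest when $\Phi\Phi^T=LI$. At equilibrium, (17) says that $w$ solves the group lasso with threshold $b\lambda$. Motion along the null space, however, is driven by $(1+\beta)\lambda$. In D-BSS these two numbers coincide, and the negative slope separates them. The price is the term $\beta p$ in the output, whose norm is at most of order $\lambda\sqrt{k/L}$.

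## 4. Gaussian Measurements

Let $\Gamma$ have independent $\mathcal N(0,1/M)$ entries. We consider both $\Phi=\Gamma$ and the row-orthogonalized matrix $\Phi=\sqrt{N/M}\,(\Gamma\Gamma^T)^{-1/2}\Gamma$. The second is obtained from the first by linear preprocessing of $y$. The parameters vary so that

$$\rho:=\frac NM\to\infty,\qquad\frac{k\,(m+\log(l/k))}{M}\to0. \tag{18}$$

The block length may be fixed or growing. All statements in this section hold with probability tending to one.

Define $\chi$ by

$$\Pr(\|g\|>\chi)=M/N,\qquad g\sim\mathcal N(0,I_m).$$

By Gaussian tail bounds, $\chi\sim\sqrt m$ if $\log\rho=o(m)$, and $\chi\sim\sqrt{2\log\rho}$ if $m=o(\log\rho)$.

### *4.1. The Null Space Constants*

We use three standard facts.

- **(F1)** The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability at least $1-2\exp(-t^2/2)$ [13, Ch. 9].
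- **(F2)** Let $K$ be a closed subset of the unit sphere, with Gaussian width $W=\mathbb E\sup_{v\in K}g'^Tv<\sqrt{M-1}$, where $g'\sim\mathcal N(0,I_N)$. Then $\ker\Gamma$ misses $K$ with probability at least $1-\exp(-(\sqrt{M-1}-W)^2/2)$ [14], [13, Ch. 9].
- **(F3)** Let $Q$ be the standard normal tail function. If $\Pr(\|g\|>r)\le Q(z)$, then $\Pr(\|g\|>r+t)\le Q(z+t)$ for all $t\ge0$. This is a case of Gaussian isoperimetry [15].

For $m=1$, the order of $\omega$ is classical [16]. We need its leading constant, and the fact that $\omega_0$ has the same one.

**Lemma 3.** *Under (18), both matrices satisfy $\delta=o(1)$, $L=(1+o(1))\rho$, $L_0=(1+o(1))\rho$, and*

$$\omega,\ \omega_0=(1+o(1))\,\chi\sqrt{k/M}=o(1).$$

*Moreover, $L-L_0\le(4+o(1))\sqrt\rho$.*

*Proof.* For $\Gamma$, the claims about $L$ and $L_0$ follow from (F1). So does $\delta=o(1)$, after a union bound over the $\binom l{2k}$ supports. The orthogonalized matrix has $L=L_0=\rho$ and equals $A\Gamma$ with $\|A-I\|=o(1)$. It therefore also has $\delta=o(1)$, and it has the same kernel. It remains to estimate $\omega$ and $\omega_0$ for $\Gamma$.

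Define $z$ by $Q(z)=1/\rho$. Then $\chi\ge z\to\infty$. Also, $\chi$ exceeds the median of $\|g\|$, so $\sqrt m=O(\chi)$. Finally, $\chi\le\sqrt m+\sqrt{2\log\rho}$ and $\rho\le l/k$, so $k\chi^2/M\to0$. From (F3) and $Q(z+t)\le\exp(-zt)Q(z)$ we obtain

$$\Pr(\|g\|>\chi+t)\le\frac{\exp(-zt)}\rho,\qquad\Pr(\|g\|>\chi-1)\ge\frac{\exp(z-1)}\rho. \tag{19}$$

*Upper bound.* Fix $\zeta\in(0,1)$. Let $K$ consist of the unit vectors with $\|v\|_{2,1}\le(1-\zeta)\sqrt M/\chi$. For $v\in K$,

$$g'^Tv\le\chi\|v\|_{2,1}+\Big(\sum_s(\|g'[s]\|-\chi)_+^2\Big)^{1/2}.$$

By (19), the sum has expectation at most $2l/(\rho z^2)=o(M)$. So $K$ has width at most $(1-\zeta+o(1))\sqrt M$, and by (F2) the kernel misses $K$. As $\zeta$ is arbitrary, $\omega\le(1+o(1))\chi\sqrt{k/M}$.

*Lower bound.* Let $\phi$ be the first column of $\Gamma$, so that $\|\phi\|=1+o(1)$. Condition on $\phi$ and rotate the rows so that $\phi$ lies along the positive first axis. For $s\ge2$, write the first row of the $s$th column block as $g_s^T/\sqrt M$. The $g_s$ are independent standard Gaussian vectors.

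Let $\mathcal I=\{s\ge2:\|g_s\|>\chi-1\}$. By (19) and binomial concentration, $|\mathcal I|\,m/M\to\infty$. Define $u$, supported on $\mathcal I$, by

$$u[s]=\alpha\frac{g_s}{\|g_s\|},\qquad\alpha=\frac{\|\phi\|\sqrt M}{\sum_{s\in\mathcal I}\|g_s\|}.$$

Then

$$\|u\|_{2,1}\le(1+o(1))\frac{\sqrt M}\chi,\qquad\|u\|=\frac{\|u\|_{2,1}}{\sqrt{|\mathcal I|}}=o\Big(\frac{\sqrt m}\chi\Big).$$

The first entry of $\Gamma u-\phi$ is zero. Conditionally on $u$, its other entries are independent $\mathcal N(0,\|u\|^2/M)$ variables. Hence $\|\Gamma u-\phi\|\le2\|u\|$.

Let $u'$ be the minimum norm solution of $\Gamma u'=\Gamma u-\phi$. Then

$$\|u'\|\le3\|u\|/\sqrt\rho=o(1),\qquad\|u'\|_{2,1}\le\sqrt l\,\|u'\|\le3\sqrt{M/m}\,\|u\|=o(\sqrt M/\chi).$$

The vector $v=(1,0,\dots,0)^T-u+u'$ lies in $\ker\Gamma$. It has $\|v[1]\|\ge1-o(1)$ and $\|v\|_{2,1}\le(1+o(1))\sqrt M/\chi$. Thus $\omega_0\ge(1-o(1))\chi\sqrt{k/M}$. Since $\omega_0\le\omega$, the proof is complete. □

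### *4.2. The Optimal Recovery Time*

In the next theorem, the limit $R/\eta\to\infty$ in (5) is taken for each matrix before the dimensions grow.

**Theorem 4.** *Assume (18).*

*(a) For both matrices,*

$$\Theta(\mathcal H_{\rm soft}),\ \Theta(\mathcal H_{\rm cvx})=(1+o(1))\,\chi\sqrt{k/M},\qquad\Theta(\mathcal H_{\rm sign})\ge\big(\tfrac14-o(1)\big)\chi\sqrt{k/M}.$$

*(b) For the row-orthogonalized matrix,*

$$\Theta(\mathcal H_{\rm all})=(1+o(1))\,\chi\sqrt{k/N}.$$

*For $\Phi=\Gamma$, $\Theta(\mathcal H_{\rm all})$ lies between $(1-o(1))\chi\sqrt{k/N}$ and $8\chi\sqrt{k/N}$. In both cases the upper bound is achieved within the family (6).*

*(c) If also $\log(N/M)=o(m)$, then (a) and (b) remain true when $h$ may depend on $R$. That is, $\Theta(\mathcal H)$ may be replaced by the lower or the upper limit of $\inf_{h\in\mathcal H}\eta T_h(R)/R$ as $R\to\infty$.*

*Proof.* By Lemma 3, $c_{\rm cvx}=1+o(1)$ and $c_{\rm all}=(1+o(1))\sqrt{N/M}$. The lower bounds in (a) and (b) now follow from Theorem 1.

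For the upper bounds, let $\zeta\to0$ in Theorem 3. This gives the coefficient $(1+o(1))\gamma(\beta)\chi\sqrt{k/M}$. Taking $\beta=0$ proves (a).

For the orthogonalized matrix, $b_0=b$. As $\beta\uparrow1/(L-1)$, we have $b\to0$ and $\gamma(\beta)\to1/\sqrt L=\sqrt{M/N}$.

For $\Phi=\Gamma$, choose $\beta$ so that $b=1/\sqrt L$. Then $\beta=(1+o(1))/L$ and

$$b_0=b+\beta(L-L_0)\le(5+o(1))/\sqrt L.$$

Hence $\gamma(\beta)\le(5+\sqrt5+o(1))/\sqrt L$. Since $5+\sqrt5<8$, this proves (b).

In (c), the upper bounds are unchanged. In Theorem 2, we have $\mu=o(1)$ and $\mu\sqrt{l/k}=(1+o(1))\sqrt{M/(km)}\to\infty$. The coefficient in (12) is therefore $(1+o(1))\sqrt{km/M}/c_*$. Since $\chi\sim\sqrt m$, the lower bounds follow. □

**Remark 3.** The gain persists under noise. For either matrix, take $b=1/\sqrt L$ and a fixed $\zeta$. Theorem 3 then permits $\|\varepsilon\|\le\zeta\eta/(8\kappa)$, a fixed fraction of the accuracy, and the coefficient of $R/\eta$ is still $O(\chi\sqrt{k/N})$. We have not estimated how the constant $C$ in (14) depends on the dimensions, so the gain is established only for sufficiently large $R/\eta$.

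## 5. Conclusion

Under the block RIP, no locally Lipschitz blockwise active function gives the network (2) a recovery time sublinear in the dynamic range $R/\eta$. For Gaussian measurements in the regime (18), the D-BSS function is asymptotically optimal in $\mathcal H_{\rm cvx}$ and within a factor 4 of optimal among sign-preserving functions. A negative slope below the threshold gains a factor of order $\sqrt{N/M}$, and no active function gains more in order. For orthogonalized rows, the leading constant is exact. The lower bounds do not cover discontinuous functions, time-varying thresholds, coupling between blocks inside $h$, or a readout different from the signal that is fed back.
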